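# Sharp bottleneck bounds for equal-area partitioning in robust ad-hoc network design

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a planar convex region of area $A$ is divided into $n$ sub-regions of equal area, each holding one vehicle, and that the vehicles must form a connected network wherever they are. We improve both lower bounds on the communication radius $r$ given by Carlsson, Behroozi, and Li for this problem. For $n\ge3$ convex sub-regions, $r$ is at least $\cos(\pi/8)$ times the depth of any cap of area $2A/n$. This raises their "bottleneck" bound by a factor of $\sqrt{1+1/\sqrt2}$, and thin triangles show that this factor is optimal for every $n\ge7$. For measurable or star-shaped sub-regions, the best factor valid for all $n\ge3$ is $(4/3)^{1/4}$. We also show that $r\ge(1+\sqrt2)\sqrt{A/\pi n}$ for $n\ge2$ measurable sub-regions, with equality for a disk and a surrounding annulus. As a consequence, we reduce the guarantee of their equal-area algorithm from 7.31 to 3.63. For $n\ge3$, its worst-case ratio against convex partitions tends to exactly $\sec(\pi/8)\approx1.082$ as the depth of the bottleneck grows relative to $\sqrt{A/n}$.

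## 1 Introduction

Consider a fleet of $n$ vehicles that patrol a territory $C$ and can exchange messages over distances of at most $r$. To share the work evenly, we confine each vehicle to its own sub-region and require the sub-regions to have the same area. The vehicles move independently, so the network must be connected for every combination of their positions. We ask how large a radius these requirements force.

Formally, let $C$ be a compact convex planar region of area $A>0$. For a tuple of points $\mathbf x=(x_1,\dots,x_n)$, let $G_r(\mathbf x)$ be the graph that joins $i$ and $j$ whenever $\|x_i-x_j\|\le r$. The problem is

$$
\begin{aligned}
\underset{R_1,\dots,R_n,\,r}{\text{minimize}}\quad & r\qquad \text{s.t.}\\
& R_1,\dots,R_n\text{ is a partition of }C,\\
& \operatorname{Area}(R_i)=A/n\quad\forall i,\\
& G_r(\mathbf x)\text{ is connected}\quad\forall\,\mathbf x\in\textstyle\prod_i R_i .
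\end{aligned}\tag{$*$}
$$

We call $r$ *feasible* for a partition if the last constraint holds. The least feasible $r$ is the *connectivity radius* of the partition. We write $r^*_{\rm conv}$ and $r^*_{\rm meas}$ for the infimum in $(*)$ over convex and over measurable sub-regions, so that $r^*_{\rm meas}\le r^*_{\rm conv}$.

Carlsson, Behroozi, and Li [4] introduced this problem and proved two lower bounds. The first is $r^*_{\rm conv}\ge\sqrt{2A/\pi n}$. The second says that $r^*_{\rm conv}$ is at least the depth $w(1)$ of a cap of area $A/n$ cut from an end of $C$, perpendicular to its diameter. It expresses the fact that a pointed end of $C$ is a bottleneck. The table compares their results with ours.

| | In [4] | In this paper | Cannot be improved beyond |
|---|---|---|---|
| Coefficient of $w(1)$, convex sub-regions, $n\ge3$ | $1$ | $\sqrt{1+1/\sqrt2}\approx1.307$ | the same value |
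| Coefficient of $w(1)$, measurable or star-shaped, $n\ge3$ | – | $(4/3)^{1/4}\approx1.075$ | the same value |
| Coefficient of $\sqrt{A/\pi n}$, measurable, $n\ge2$ | $1$ | $1+\sqrt2$ | the same value |
| Coefficient of $\sqrt{A/\pi n}$, convex, $n\ge2$ | $\sqrt2$ | $1+\sqrt2$ | $2\sqrt2$ |
| Approximation ratio of Algorithm 1 of [4] | $7.31$ | $3.63$ | $1.457$ |

The extremal partitions for the bottleneck bound do not cut off the tip of $C$ as a sub-region. They attach it to a long sub-region that passes alongside the next several, and whose vehicle changes its relay as it moves. For the example used in [4] to illustrate the bottleneck, a right triangle of area 1 with a $10^\circ$ angle, we obtain
$$4.41/\sqrt n\le r^*_{\rm conv}\le4.47/\sqrt n\qquad\text{for all }n\ge7 .$$
The lower bound given there is about $3.39/\sqrt n$.

### Related work

To our knowledge, the bounds in [4] are the best previously known for $(*)$. Their equal-area algorithm is adapted from the method of Aronov, Carmi, and Katz [1] for cutting a convex region into fat pieces; see [7] for recent work on fat partitions. Chambers et al. [5] study worst-case connectivity when the regions are given in advance. In sensor networks, the standard way to guarantee connectivity is a square grid, with $r$ equal to $\sqrt5$ times the side of a cell [9].

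Our area bound starts from an observation of [4], namely that every point of $C$ has another entire sub-region within distance $r$. We combine it with an isodiametric inequality for two *disjoint* sets. Without disjointness, the sharp inequality follows from the Brunn–Minkowski theorem [2, Lemma 1.16], and it would give the coefficient $2$ in place of $1+\sqrt2$. Our proof uses the duality of ball-bodies [2] and Hurwitz's Fourier approach to the isoperimetric inequality [6]. A different isodiametric problem for two pieces, concerning distances within each piece, is studied in [3].

### Notational conventions

From now on we scale $C$ so that $A=n$, and hence **every sub-region has area 1**. The general case is recovered by multiplying lengths by $\sqrt{A/n}$. We write $B(x,r)$ for a closed disk and $z_+$ for $\max\{z,0\}$, and we set
$$\gamma=\cos\tfrac\pi8,\qquad \sigma=\sin\tfrac\pi8,\qquad \kappa=\sqrt2\,\gamma=\sigma+\gamma=\sqrt{1+1/\sqrt2},\qquad\lambda=(4/3)^{1/4}.$$

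Given a direction, let $t$ be the coordinate in that direction, shifted so that $C$ projects onto $[0,D]$. Let $f(t)$ be the length of the perpendicular chord of $C$ at $t$, and let $F(t)=\int_0^tf$ be the area of the *cap* of depth $t$. The depth of the cap of area $k$ is $w(k)$. The function $f$ is concave on $[0,D]$, and $\sqrt F$ is concave on $[0,\infty)$ by the Brunn–Minkowski inequality [8]. Consequently,
$$f(t)/t\quad\text{and}\quad F(t)/t^2\quad\text{are nonincreasing on }(0,\infty).\tag{1}$$
In particular, $w(2)\ge\sqrt2\,w(1)$. Whenever we cut a convex set by a line, we give the whole cut to one side, so that both parts are convex.

## 2 A lower bound that depends on area

We first consider the bound that ignores the shape of $C$.

**Theorem 1.** *For $n\ge2$ we have $r^*_{\rm meas}\ge(1+\sqrt2)/\sqrt\pi$. Equality holds when $n=2$ and $C$ is a disk.*

The proof rests on the following inequality, which is attained when $X$ is a disk and $Y$ is the annulus immediately around it.

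**Lemma 2.** *Let $X$ and $Y$ be disjoint measurable planar sets with $0<\operatorname{Area}(X)\le\operatorname{Area}(Y)$. If $\|x-y\|\le r$ for all $x\in X$ and $y\in Y$, then*
$$\sqrt{\operatorname{Area}(X)}+\sqrt{\operatorname{Area}(X)+\operatorname{Area}(Y)}\le\sqrt\pi\,r .$$

*Proof.* Assume that $r=1$, and define
$$K=\bigcap_{y\in Y}B(y,1)\supseteq X,\qquad K'=\bigcap_{x\in K}B(x,1)\supseteq Y .$$
Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$. We use three known facts.

- The support functions of $K$ and $K'$ satisfy $h_K(\varphi)+h_{K'}(\varphi+\pi)=1$ [2, Proposition 1.14].
- A compact convex set with support function $h$ has area $\pi\langle h^2-h'^2\rangle$ [6].
- A Lipschitz function $g$ of period $2\pi/k$ satisfies $\langle g'^2\rangle\ge k^2(\langle g^2\rangle-\langle g\rangle^2)$ (Wirtinger's inequality).

Write $h_K=\frac12+p+q$, where $p(\varphi+\pi)=p(\varphi)$ and $q(\varphi+\pi)=-q(\varphi)$. Then $h_{K'}=\frac12-p+q$, and the convex hull of $K\cup K'$ has support function $\frac12+|p|+q$. Put $m=|\langle p\rangle|$ and $\mu=\langle|p|\rangle$. We have $m\le\mu$, and $m\le\frac12$ because support functions have nonnegative means. The Wirtinger and Cauchy–Schwarz inequalities give
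$$\langle q^2-q'^2\rangle\le0,\qquad \langle p^2-p'^2\rangle\le4m^2-3\langle p^2\rangle\le4m^2-3\mu^2 .$$

In the area formula, the cross terms between $q$ and a $\pi$-periodic function vanish, and $(|p|')^2=p'^2$ almost everywhere. Both $K$ and $K'$ have area at least $\operatorname{Area}(X)$, and their convex hull contains $X\cup Y$. Therefore
$$\frac{\operatorname{Area}(X)}\pi\le\frac14-m+4m^2-3\mu^2,\qquad\frac{\operatorname{Area}(X\cup Y)}\pi\le\frac14+\mu+4m^2-3\mu^2 .$$

Suppose that the square roots of the two left-hand sides add up to more than 1. Dividing these square roots by their sum yields smaller numbers $\frac12-c$ and $\frac12+c$. Their ratio is at least $\sqrt2$, so $\frac12>c\ge\frac32-\sqrt2>0.0857$. We obtain
$$c^2-c<-m+4m^2-3\mu^2,\qquad c^2+c<\mu+4m^2-3\mu^2.\tag{2}$$
Since $\mu\ge m$, the first inequality gives $c^2-c<m^2-m$, so $m<c$. The second gives $c^2+c<\mu^2+\mu$, so $\mu>c$. Because $\mu-3\mu^2\le\frac1{12}$, the second also gives $4m^2>c^2+c-\frac1{12}>0.0097$, so $m>0.049$.

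The two inequalities in (2) can be rewritten together as
$$4(c+m)(c-m)+3(\mu+c)(\mu-c)<\min\{c-m,\ \mu-c\}.$$
Both differences are positive, and hence $4(c+m)+3(\mu+c)<1$. But this quantity exceeds $10c+4m>1.05$, a contradiction. $\square$

*Proof of Theorem 1.* Let $r$ be feasible for $R_1,\dots,R_n$, and consider the measurable sets
$$Y_j=\{x\in C\setminus R_j:\ R_j\subseteq B(x,r)\}.$$
These sets cover $C$. Indeed, if a point $x\in R_i$ belonged to none of them, we could put vehicle $i$ at $x$ and every other vehicle outside $B(x,r)$. Thus some $Y_j$ has area at least 1, and Lemma 2 applied to $R_j$ and $Y_j$ gives $\sqrt\pi\,r\ge1+\sqrt2$.

For equality, divide a disk of area 2 into a concentric disk and an annulus, each of area 1. $\square$

**Remark 3.** The annulus is not convex. For convex sub-regions, the halved disk shows that the coefficient $1+\sqrt2$ cannot be raised above $2\sqrt2$. The coefficient $2\sqrt2$ does hold for every convex partition in which some two vehicles $i,j$ are *always* linked. In that case $R_i$ and $R_j$ are separated by a line, so $R_i-R_j$ lies in a half-disk of radius $r$, and Brunn–Minkowski gives $\pi r^2/2\ge4$.

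**Remark 4.** For a square and large $n$, Theorem 1 is within a factor of 1.47 of $r^*_{\rm conv}$. Divide the square into $\lceil\sqrt{n/2}\,\rceil$ rows, separating consecutive rows by a single sub-region of size $\sqrt n\times1/\sqrt n$. Distribute the other sub-regions among the rows as evenly as possible, as rectangles of width $1/\sqrt2+o(1)$ and height $\sqrt2+o(1)$. Neighbors in a row are always within distance $2+o(1)$. A vehicle in a separator is within $\sqrt{5/2}+o(1)$ of every point of the rectangles directly above and below it. Hence $r^*_{\rm conv}\le2+o(1)$, which is less than the value $\sqrt5$ for the square grid.

## 3 The bottleneck bound

We now turn to the bound that depends on the shape of $C$.

**Theorem 5.** *For $n\ge3$ and for every direction,*
$$\text{(a)}\quad r^*_{\rm conv}\ge\gamma\,w(2)\ge\kappa\,w(1),\qquad\qquad\text{(b)}\quad r^*_{\rm meas}\ge\lambda\,w(1).$$

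We need two lemmas. Regard $t$ as increasing to the right, and let $a_i$ and $b_i$ be the infimum and supremum of $t$ on $R_i$.

**Lemma 6.** *Let $n\ge2$, let $r$ be feasible, and let $0\le a<D-r$. Then some sub-region satisfies $a<a_i$ and $b_i\le a+r$.*

*Proof.* Say that $R_i$ *reaches left* if $a_i\le a$ and *reaches right* if $b_i>a+r$. At least one sub-region reaches left and at least one reaches right. If the lemma fails, every sub-region does one or both. Since $n\ge2$, we can then split the sub-regions into two nonempty groups, the first reaching left and the second reaching right. For small $\varepsilon>0$, we can place the vehicles of the first group at $t<a+\varepsilon$ and those of the second at $t>a+r+\varepsilon$. This disconnects the network. $\square$

The second lemma says that convex sub-regions crossing a line must occupy a certain amount of space just beyond it. The best case is that of a single triangle.

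**Lemma 7.** *Consider finitely many bounded convex sets, each of which has a point to the left of the line $t=a$ and has area at least $m>0$ to its right. Let their chords on this line have total length $\ell$, and put $L=2m/\ell$. For every $s>0$, the sum of their areas in the slab $a\le t\le a+s$ is at least $m-m(1-s/L)_+^2$.*

*Proof.* The function $\phi(x)=m-m(1-x/2m)_+^2$ is concave on $[0,\infty)$ and vanishes at 0, so it is subadditive. The claimed bound is $\phi(s\ell)$. It therefore suffices to treat one set, which we may take to be closed.

Let $g(t)$ be its chord length, which is concave on its support. Compare $g$ on $[a,\infty)$ with the convex function $\tilde g(t)=\ell\,(1-(t-a)/L)_+$. We have $\tilde g(a)=g(a)$, $\int_a^\infty\tilde g=m$, and $\int_a^{a+s}\tilde g=\phi(s\ell)$.

If $g(a+s)>\tilde g(a+s)$, then $g\ge\tilde g$ throughout $[a,a+s]$ and we are done. Otherwise $g\le\tilde g$ on $[a+s,\infty)$. This is clear if $g(a+s)=0$. If $g(a+s)>0$, then $a+s$ lies on the sloping part of $\tilde g$, and concavity keeps $g$ below that line on the rest of its support. It follows that
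$$\int_a^{a+s}g\ \ge\ m-\int_{a+s}^\infty\tilde g=\phi(s\ell).\qquad\square$$

### 3.1 Proof of Theorem 5

Let $r$ be feasible for a partition. Scale the $t$-axis by $1/r$ and the other axis by $r$. This preserves areas and convexity, and the conclusion of Lemma 6 now holds with $r=1$. We use nothing else about connectivity. It suffices to prove $F(1/\gamma)\ge2$ in case (a). By (1), it suffices to prove $F(1)\ge\lambda^2=2/\sqrt3$ in case (b). Both are immediate if $F(1)\ge2$, so assume that $F(1)<2$. In particular $D>1$.

Lemma 6 provides a sub-region $Q$ whose left end is some $a\in(0,1)$ and whose right end is at most 1. Hence $F(a)\le F(1)-1<1$. A second application of the lemma shows that one of the following holds:

- the slab $a\le t\le1+a$ contains another sub-region $Q'$; or
- $D\le1+a$, and so $F(1+a)=n\ge3$.

**Measurable sub-regions.** In either event, $F(1)-F(a)\ge1$ and $F(1+a)-F(a)\ge2$. By (1), $F(a)\ge a^2F(1)$ and $F(1+a)\le(1+a)^2F(1)$. Therefore
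$$F(1)\ge\max\Big\{\frac1{1-a^2},\ \frac2{1+2a}\Big\}\ge\frac2{\sqrt3},$$
since one term increases, the other decreases, and they agree at $a=(\sqrt3-1)/2$. This proves (b).

**Convex sub-regions.** Call $R_i$ a *tip sub-region* if $a_i<a$. The tip sub-regions partition the part of $C$ with $t<a$, so by continuity their chords at $t=a$ have total length $f(a)$. Each has area at least $m=1-F(a)>0$ to the right of this line. Set
$$L=\frac{2m}{f(a)},\qquad T(s)=m\Big(1-\frac sL\Big)_+^2 .$$
By Lemma 7, the tip sub-regions occupy area at least $F(a)+m-T(s)=1-T(s)$ in the cap of depth $a+s$. Neither $Q$ nor $Q'$ is a tip sub-region, so
$$F(1)+T(1-a)\ge2,\qquad F(1+a)+T(1)\ge3.\tag{3}$$
The second inequality also holds, trivially, when $D\le1+a$.

We next use (3) to bound $T$. By (1), $1-m=F(a)\ge af(a)/2=am/L$, that is, $m\le L/(a+L)$. We also have
$$F(a+s)\le F(a)+f(a)\Big(s+\frac{s^2}{2a}\Big),\qquad T(s)\le m-f(a)\Big(s-\frac{s^2}{2L}\Big),$$
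where the first inequality follows from (1) and the second from dropping the positive part. Adding them gives
$$F(a+s)+T(s)\le1+\frac mL\cdot\frac{a+L}{aL}\,s^2\le1+\frac{s^2}{aL}.$$
Comparison with (3) shows that $aL\le\rho$, where $\rho=\min\{(1-a)^2,\frac12\}$. The upper bound $\frac L{a+L}(1-s/L)_+^2$ for $T(s)$ is nondecreasing in $L$, and so
$$T(s)\le\frac{\rho}{a^2+\rho}\Big(1-\frac{as}\rho\Big)_+^2.\tag{4}$$

Let $a_0=1-1/\sqrt2$, and note that $1+2a_0^2=1+(1-2a_0)^2=4-2\sqrt2=1/\gamma^2$. There are two cases.

*Case 1: $a\le a_0$.* Here $\rho=\frac12$, and (3) and (4) give
$$F(1+a)\ge3-\frac{(1-2a)^2}{1+2a^2}=\frac{2(1+a)^2}{1+2a^2}\ge\max\{2,\ 2\gamma^2(1+a)^2\}.$$
If $1/\gamma\ge1+a$, then $F(1/\gamma)\ge2$ because $F$ is nondecreasing. Otherwise (1) gives $F(1/\gamma)\ge F(1+a)/(\gamma^2(1+a)^2)\ge2$.

*Case 2: $a>a_0$.* Here $\rho=(1-a)^2$, and (3) and (4) give
$$F(1)\ge2-\frac{(1-2a)_+^2}{a^2+(1-a)^2}.$$
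Since $F(1)<2$, we have $a<\frac12$. Write $1-2a=\tan\psi$ with $0<\psi<\pi/8$. The last inequality becomes $F(1)\ge2\cos^2\psi$.

For $s=1$, both factors in (4) are nonincreasing in $a$. The lower bound on $F(1+a)$ is therefore at least its value at $a_0$, which is $2\gamma^2(1+a_0)^2$.

Let $\delta=1/\gamma-1=0.0823\ldots<a$. Concavity of $\sqrt F$ between $1$ and $1+a$ gives
$$a\Big(\sqrt{F(1/\gamma)/2}-1\Big)\ \ge\ \delta\big(\gamma(1+a_0)-1\big)-(a-\delta)(1-\cos\psi).\tag{5}$$
At $a=a_0$, where $\cos\psi=\gamma$, the right-hand side equals $a_0(\gamma(1+\delta)-1)=0$. Moreover,
$$(a-\delta)(1-\cos\psi)=\big[(a-\delta)(1-2a)\big]\cdot\big[\cos\psi\,\tan(\psi/2)\big].$$
Both brackets are positive. The first decreases for $a\ge\frac14+\frac\delta2=0.2911\ldots$, and $a_0=0.2928\ldots$. The second has logarithmic derivative $1/\sin\psi-\tan\psi>0$ with respect to $\psi$, so it too decreases as $a$ grows. The right-hand side of (5) is therefore nonnegative, and $F(1/\gamma)\ge2$. This proves (a). $\square$

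### 3.2 Partitions that attain the constants

Let $C_\theta$ be the right triangle of area $n$ bounded by the lines $y=0$ and $y=x\tan\theta$ and a vertical line on the right. Put $\omega=\sqrt{2\cot\theta}$. In the direction of the $x$-axis, $w(1)=\omega$ and $w(2)=\sqrt2\,\omega$.

**Theorem 8.** (a) *If $n\ge7$ and $0<\theta\le10^\circ$, then $C_\theta$ satisfies*
$$\kappa\sqrt{\cot(\theta/2)}\ \le\ r^*_{\rm conv}\ \le\ \kappa\,\omega\sec\theta .$$
(b) *If $n\ge3$, then $C_\theta$ has an equal-area partition into star-shaped sub-regions with connectivity radius at most $\omega\sqrt{\lambda^2\,n/(n-1)+n\tan^2\theta}$.*

Letting $\theta\to0$ in (a) shows that $\gamma$ and $\kappa$ in Theorem 5 are optimal for every $n\ge7$. Letting $\theta\to0$ and then $n\to\infty$ in (b) shows that $\lambda$ is optimal, even for star-shaped sub-regions. At $\theta=10^\circ$, the bounds in (a) are $4.417\ldots$ and $4.468\ldots$.

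*Proof.* Along the bisector of the angle $\theta$ we have $F(t)\le t^2\tan(\theta/2)$, so the lower bound follows from Theorem 5.

For the constructions, use the coordinates $u=x/\omega$ and $v=y/(\omega\tan\theta)$. The triangle becomes $\{0\le v\le u\le\sqrt n\}$, the area element is $2\,du\,dv$, and the area to the left of $u$ is $u^2$. We measure distances in units of $\omega$, so they are given by $\sqrt{\Delta u^2+\Delta v^2\tan^2\theta}$.

**(a)** Let $P$ be the triangle with vertices $(0,0)$, $(\sigma,\sigma)$, and $(1/\sigma,0)$. It has area 1, and it fits because $1/\sigma^2=4+2\sqrt2<7$. Its complement in $C_\theta$ is convex. For $\sigma\le u\le1/\sigma$, the area of this complement to the left of $u$ is $(u-\sigma)^2/\gamma^2$. Cut the complement vertically at
$$u_k=\sigma+\gamma\sqrt k\quad(k=1,\dots,5),\qquad u_6=\sqrt7,$$
noting that $u_5<1/\sigma$. This produces convex sub-regions $Q_1,\dots,Q_6$ of area 1, with $u_1=\kappa$ and $u_2=\sigma+\kappa$.

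We divide the part $u>\sqrt7$ from right to left. Start with $N=n$. While $N>7$, put $q=\min\{\lceil\sqrt N/2\rceil,\,N-7\}$, cut the slab $\sqrt{N-q}<u\le\sqrt N$ into $q$ trapezoids of area 1 by the rays $v=iu/q$, and replace $N$ by $N-q$.

Each of these slabs has $\Delta u\le2/5$. For $N\le16$ this holds because $q\le2$, so that $\Delta u\le1/\sqrt7$. For $N>16$ it holds because $q\le\sqrt N/2+1\le N-(\sqrt N-2/5)^2$. Each trapezoid has $\Delta v\le\sqrt8$. This is clear for $N=8$, and for $N\ge9$ we have $\Delta v\le\sqrt N/q+2/5\le12/5$.

The sub-regions $Q_2,\dots,Q_6$ obey the same two bounds. Thus every sub-region other than $P$ and $Q_1$ has diameter at most
$$\sqrt{4/25+8\tan^210^\circ}<0.64<\kappa/2 .$$
Their union is connected, so their vehicles always form a connected network at radius $\kappa$.

It remains to attach $Q_1$ and $P$. The union $Q_1\cup Q_2$ is a triangle whose longest side has length $\kappa\sec\theta$, so these two vehicles are always linked at that radius. A point of $P$ with $u\le u_2$ differs by at most $\kappa$ in each coordinate from every point of $Q_1\subseteq[\sigma,\kappa]\times[0,\kappa]$. It is therefore within $\kappa\sec\theta$ of all of $Q_1$. A point of $P$ with $u>u_2$ lies, together with $Q_3$, in $[u_2,u_2+1]\times[0,2]$, which has diameter less than $\kappa$. Hence the radius $\kappa\sec\theta$ is feasible.

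**(b)** Put $b=\sqrt{\lambda^2-1}$, $\varepsilon=(1-b^2)/n$, and $z=u\sqrt{1-\varepsilon}$. Let $P$ be the part of $C_\theta$ where $z\le b$ or $v\le\varepsilon u$. This set is star-shaped about the origin and has area $b^2+\varepsilon n=1$. With $z_k=\sqrt{b^2+k}$, divide the remainder into the trapezoids $Q_k$ given by $z_{k-1}<z\le z_k$, for $1\le k\le n-1$. Each has area 1.

We have $z_1=\lambda$ and $(z_2-z_0)^2=2\lambda^2-2\sqrt{\lambda^4-1}=\lambda^2$, and the differences $z_{k+1}-z_{k-1}$ decrease with $k$. Thus the $z$-coordinates of vehicles in consecutive trapezoids differ by at most $\lambda$. Likewise, each point of $P$ is within $\lambda$, in the $z$-coordinate, of every point of some $Q_k$. Since $\varepsilon<1/n$ and $\Delta v\le\sqrt n$, the stated radius is feasible. $\square$

## 4 Analysis of the equal-area algorithm

Algorithm 1 of [4] first rotates $C$ so that a diameter is horizontal. It then recursively cuts each piece of area $k\ge2$ into parts of areas $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. The cut is vertical if the width of the piece is at least its height, and horizontal otherwise. Of the two possible positions, the algorithm takes the one that minimizes the larger thickness of the two parts, measured perpendicular to the cut.

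Let $r_{\rm alg}$ be the connectivity radius of the output. Let $W_k$ be the larger of the two values of $w(k)$ in the horizontal directions.

**Theorem 9.** *For $n\ge2$ we have $r_{\rm alg}<3.63\,r^*_{\rm meas}\le3.63\,r^*_{\rm conv}$. The supremum of $r_{\rm alg}/r^*_{\rm conv}$ over all inputs is at least $\sqrt{17/8}>1.457$.*

**Theorem 10.** *If $n\ge3$ and $W_2\ge9$, then*
$$\frac{r_{\rm alg}}{r^*_{\rm conv}}\le\sec\frac\pi8\cdot\sqrt{1+\frac3{W_2^2}}<1.11 .$$
*For fixed $n\ge7$, the ratio on $C_\theta$ tends to $\sec(\pi/8)$ as $\theta\to0$.*

For comparison, the bound in [4] for skinny instances tends to $2\sqrt2$.

We use a property of the pieces that appears in [1, 4]. Each piece is the intersection of $C$ with an axis-parallel rectangle, and a point of $C$ stays in $C$ as it moves vertically toward the diameter. Thus each piece has a horizontal chord that spans its width. In particular, its area is at least half that of its bounding box. The next lemma replaces the aspect ratio estimates of those papers.

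**Lemma 11.** *Let $n\ge2$. Every output sub-region is either* small, *with diameter at most $\sqrt{73/12}$, or* wide, *meaning that it is a full vertical slab of $C$ with width greater than $4/\sqrt3$ and height less than $\sqrt3/2$.*

*Proof.* We first claim that each part produced by a cut satisfies $e^2\le\frac{16}3\cdot\text{area}$, where $e$ is its extent parallel to the cut. Let the piece being cut have area $k$ and thickness $H$ perpendicular to the cut. Then $e\le H$ and $eH\le2k$. This proves the claim for a part of area at least $2k/5$. The only other possibility is a part of area 1 when $k=3$.

In that case, let $g$ be the chord length of the piece parallel to the cut, defined on $[0,H]$, with the part in question over $[0,c]$. Let the third of the area at the opposite end lie over $[H-d,H]$. Since $c+d<H$, the algorithm's rule implies $d\le c$. The bounding box property gives $ec\le2$. By concavity, $g(c/2)\ge1/c\ge e/2$ and $g(H-d/2)\ge1/d\ge e/2$, and hence $g(H-d)\ge e/2$.

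We can write $g=g_1+g_2$, where the $g_i$ are nonnegative and concave and their maxima $e_i$ on $[0,c]$ add up to $e$. For a vertical cut, take the lengths above and below the spanning horizontal chord. For a horizontal cut, take $g_1=g$ and $g_2=0$. Bounding $g_i$ from below by linear interpolation on either side of its maximizer in $[0,c]$, we find
$$\int_0^{H-d}g_i\ \ge\ \tfrac12e_i(H-d)+\tfrac12g_i(H-d)\,(H-d-c).$$
Summing over $i$ gives $2\ge(3eH-3ed-ec)/4\ge(3e^2-8)/4$. Thus $e^2\le16/3$, as claimed.

By (1), a vertical cut cannot increase $\text{width}^2/\text{area}$, and a horizontal cut cannot increase $\text{height}^2/\text{area}$. The first cut is vertical, so every output sub-region has height at most $4/\sqrt3$. Its width obeys the same bound if any cut leading to it was horizontal. The product of its width and height is at most 2. If both are at most $4/\sqrt3$, its squared diameter is therefore at most $\frac{16}3+\frac34=\frac{73}{12}$. Otherwise it is wide. $\square$

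We also note that a vertical slab of $C$ of area $k$ has width at most $W_k$. Indeed, the area of a slab of fixed width is a concave function of its position, so it is least at an end of $C$. Finally, since $C$ is connected, $r_{\rm alg}$ is at most the largest diameter of a union of two sub-regions whose closures meet.

*Proof of Theorem 9.* If all sub-regions are small, then $r_{\rm alg}\le\sqrt{73/3}$, and Theorem 1 gives
$$\frac{r_{\rm alg}}{r^*_{\rm meas}}\le\frac{\sqrt{73\pi/3}}{1+\sqrt2}=3.621\ldots$$
If some sub-region is wide, then $W_1^2>16/3$ and every sub-region has diameter at most $\sqrt{W_1^2+3/4}<1.07\,W_1$. Lemma 6 with $a=0$ gives $r^*_{\rm meas}\ge W_1$, so the ratio is less than $2.14$.

For the lower bound, fix $H\in(\sqrt2,2)$ and let $C$ be an $(n/H)\times H$ rectangle, with $n$ a large power of 2. The initial rotation angle tends to zero as $n\to\infty$. The algorithm therefore cuts vertically until the pieces have area 2, and then cuts horizontally. In coordinates aligned with $C$, its sub-regions are uniformly within $o(1)$ of the cells of a two-row grid, each of size $(2/H)\times(H/2)$.

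In the left half of this grid, put both vehicles of each column near the midpoint of its left side. In the right half, put them near the top right and bottom right corners of each column. This shows that $r_{\rm alg}\ge\sqrt{16/H^2+H^2/4}-o(1)$. On the other hand, cutting $C$ into $n$ rectangles of size $(1/H)\times H$ gives $r^*_{\rm conv}\le\sqrt{4/H^2+H^2}$. Letting $H$ decrease to $\sqrt2$ yields the ratio $\sqrt{17/8}$. $\square$

*Proof of Theorem 10.* Two wide sub-regions whose closures meet form a slab of area 2 and height less than $\sqrt3$. Its diameter is at most $\sqrt{W_2^2+3}$. Since $W_1\le W_2/\sqrt2$ and $W_2\ge9$, the union of any other two sub-regions whose closures meet has diameter at most
$$\sqrt{W_2^2/2+3/4}+\sqrt{73/12}\le W_2 .$$
Thus $r_{\rm alg}\le\sqrt{W_2^2+3}$, while Theorem 5 gives $r^*_{\rm conv}\ge\gamma W_2$.

Now fix $n\ge7$ and take $C=C_\theta$ with $\theta\to0$. The height of the rotated triangle tends to zero, so eventually every cut is vertical. The cap of area 2 at the sharp vertex has depth at least $\sqrt2\,\omega$. Put one vehicle at that vertex and all the others arbitrarily near the far ends of their slabs. This shows that $r_{\rm alg}\ge\sqrt2\,\omega$, and by Theorem 8 the ratio is at least $\sqrt2\cos\theta/\kappa=\cos\theta\,\sec(\pi/8)$. Since $W_2\to\infty$, the upper and lower bounds have the same limit. $\square$

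## 5 Conclusions

We have determined the best constant in the bottleneck bound for equal-area partitions with $n\ge3$. It is $\sqrt{1+1/\sqrt2}$ for convex sub-regions and $(4/3)^{1/4}$ for star-shaped or measurable ones. Star convexity, one of the relaxations proposed in [4], therefore removes the entire cost of convexity in this bound. We have also determined the best constant in the area bound for measurable sub-regions.

Three constants remain undetermined. For convex sub-regions, the best coefficient of $\sqrt{A/\pi n}$ lies between $1+\sqrt2$ and $2\sqrt2$, and Remark 3 suggests the larger value. For a square and large $n$, the optimal radius lies between $1.36\sqrt{A/n}$ and $(2+o(1))\sqrt{A/n}$. The worst-case ratio of the equal-area algorithm over all inputs lies between 1.457 and 3.63.
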